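# Square-Root and Linear Laws for Repeated Authentication with Controllable Identifier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secret-key based authentication is studied when one key is reconstructed $m$ times from a memoryless identifier and an eavesdropper obtains a fresh noisy trace each time. The decoder controls the measurements by cost-constrained actions and keeps no secret between reconstructions. It may leave cells idle, and idle cells and digital processing are assumed not to leak. Under a separation condition on the traces, the key rate of codes whose actions are fixed by the helper data decays at least exponentially in $m$. With general actions, the key capacity is shown to be $\Theta(1/\sqrt m)$ if, in addition, noise conceals which cells are measured. If the traces reveal the actions, the capacity is either $\Theta(1/m)$ or zero, and it is zero exactly when unlimited public discussion cannot produce a key from a single reconstruction. The lower bounds use recursive secret sharing with a constant number of measurements per key bit. The upper bounds hold for all adaptive decoders. For weak Gaussian traces, on-off actions, and non-adaptive decoders, the limiting capacity is given by a single-letter formula.

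## I. Introduction

A device that derives its key from a physical unclonable function (PUF) does not store the key. It measures the identifier at every power-up and removes the noise with public helper data. Each measurement can be observed through power or electromagnetic side channels [1].

Such systems are modeled by one-way key agreement [2], [3] with privacy and storage constraints [4], [5]. Cost-constrained actions that control the decoder measurement are added in [6], and Günlü, Schaefer, and Poor [7] extend this model to correlated noise. In [6] and [7], the eavesdropper's observation is an output of the decoder's measurement channel. A second authentication thus gives her a second observation, but the rate regions account for only one. Moreover, the actions are a function of the helper data. The same cells are measured every time, and the eavesdropper can average her noise away.

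We ask how many cells are needed to keep a $k$-bit key secret through $m$ authentications. We assume that only measurements leak, and that there is an idle action that leaks nothing. For keys of length at least polylogarithmic in $m$, and traces that separate the source symbols in the sense of Definition 2, we prove the following.

- If noise conceals which cells are measured, then $\Theta(k\sqrt m)$ cells are necessary and sufficient. The lifetime of a key is quadratic in the hardware area.
- If the traces reveal the actions, then $\Theta(km)$ cells are necessary and sufficient, provided that an interactive protocol can generate a key in one authentication. Otherwise the capacity is zero. The eavesdropper's measurement may be better than the decoder's, and our code uses no interaction.

We also find the exact limiting capacity for weak Gaussian traces with non-adaptive on-off actions. Adaptive actions, which the second result needs, are proposed as future work in [6].

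Leakage-resilient compilers withstand repeated observation by refreshing a secret state [8], [9], which an identifier cannot do. Shuffling is a known countermeasure that needs no refreshing, but an attacker who sums over the shuffled positions reduces its gain from quadratic to linear [10], [11]. The same attack applies if each bit is replicated and one replica is read at random. One could instead read one of many independent encodings of the whole key. Then many cells are active together, which in general identifies the encoding that is read. Our code alternates the two ideas over several scales and resists every attack on the traces. The exponent $1/2$ has the same statistical origin as in covert communication [12], although our eavesdropper may detect the measurements and must only remain ignorant of the key. We know of no earlier result on how the key capacity scales with $m$.

The proofs borrow several ideas. Reducing noisy leakage to random probing is due to [13]. We use the less-noisy order for this purpose, as is done with erasure channels in [14], together with its $\chi^2$ characterization [15]. Iterating codes whose rates tend to one goes back to [16], and our counting of bad sets follows threshold theorems such as [17]. Pointers are used as helper data in [18], and the removal of interaction by table look-ups resembles one-time programs [19].

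Section II gives the model. Sections III and IV state the inner and outer bounds, and Section V treats weak traces and an example. The proofs are in Sections VI–VIII, and Section IX lists what remains open.

## II. Problem Definitions

Alphabets are finite unless stated otherwise, and $\log$ has base 2. The letter $c$ denotes positive constants that depend only on the source, the channel, and the costs.

The identifier has $n$ cells. Cell $i$ has a hidden state $X_i$ and an encoder measurement $\tilde X_i$, and these pairs are i.i.d. with law $P_{X\tilde X}$. The decoder and the eavesdropper observe $Y$ and $Z$, respectively, through a memoryless channel $P_{YZ|XA}$. The correlated-noise channel $P_{YZ|X\tilde XA}$ of [7] is included by taking the pair $(X,\tilde X)$ as the state.

The action $0$ is *idle*: its cost is $\Gamma(0)=0$, its output $Y$ is constant, and $Z$ has a law $Q$ that does not depend on $X$. All other actions have positive cost. We assume throughout that one of them, labeled $1$, satisfies

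$$I(\tilde X;Y)>0\quad\text{under the action }1. \tag{1}$$

A randomized encoder maps $\tilde X^n$ and an independent uniform key $S\in\{0,1\}^k$ to helper data $W$. There are then $m$ *rounds* with the same $X^n$ and independent channel noise. In round $j$, the decoder starts with $W$, the index $j$, and fresh private randomness. It measures cells one at a time, each at most once, and leaves the others idle. The next cell and action may depend on the outcomes obtained so far in this round. The decoder is *non-adaptive* if they do not. It outputs $\hat S_j$. We write $A_{ji}$ for the action on cell $i$ and $\mathbf Z_j=(Z_{j1},\dots,Z_{jn})$ for the *trace* of round $j$.

**Definition 1.** An $(n,k,m,\delta)$ *code* satisfies

$$\Pr[\hat S_j\ne S\text{ for some }j]\le\delta\qquad\text{(reliability)}\tag{2}$$

$$I(S;W,\mathbf Z_1,\dots,\mathbf Z_m)\le\delta\qquad\text{(strong secrecy)}.\tag{3}$$

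The *key capacity* $K_m(C)$, $C>0$, is the supremum of the rates $R$ such that, for every $\delta>0$ and all large $n$, there is a code with $k\ge n(R-\delta)$ and $\sum_i\mathbb E[\Gamma(A_{ji})]\le nC$ for all $j$. Restricting to non-adaptive decoders defines $K_m^{\rm na}(C)$. ◊

This is the chosen-secret model. The outer bounds never use the independence of $S$ and $\tilde X^n$, so they hold also for generated keys.

**Definition 2.** Let $\mathcal D_x$ be the convex hull of the vectors $P_{Z|X=x,A=a}-Q$, $a\neq0$, and let $\mathcal C_x=\{\lambda d:\lambda\ge0,\ d\in\mathcal D_x\}$. The channel is

- *concealing* if $P_{Z|X=x,A=1}\ll Q$ for all $x$;
- *separating* if $\mathcal D_x\cap\mathcal C_{x'}=\emptyset$ for all $x\neq x'$;
- *overtly separating* if these sets remain disjoint when all vectors are restricted to the coordinates $\{z:Q(z)=0\}$. ◊

A channel is concealing whenever $Q$ has full support. With one non-idle action, it is separating if and only if the vectors $P_{Z|X=x,A=1}-Q$ are nonzero and point in distinct directions. It is overtly separating if $A$ is a function of $Z$ and $x\mapsto P_{Z|X=x,A=a}$ is injective for every $a\ne0$. Some such condition is needed for an outer bound, since the capacity does not decay at all if $Z$ is constant.

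**Definition 3.** Consider a single round in which the encoder and decoder may also exchange a bounded number of finite public messages before, between, and after the measurements. *Interactive key agreement is possible* if, for every $\epsilon>0$, some such protocol ends within total variation $\epsilon$ of a shared uniform bit that is independent of the messages and the trace. ◊

## III. Inner Bounds

**Theorem 1 (Inner Bounds).** *There is a constant $c$ such that the following hold for all $m\ge2$, $\delta\in(0,1/2]$, and $k\ge c\log^4(m/\delta)$.*

*(a) If the channel is concealing, there is a non-adaptive $(n,k,m,\delta)$ code with*
$$n\le c\,k\sqrt m.$$

*(b) If interactive key agreement is possible, there is an $(n,k,m,\delta)$ code with*
$$n\le c\,k\,m.$$
*If it is not possible, then $K_m(C)=0$ for all $m$ and $C$.*

*Both codes measure at most $ck$ cells per round, store at most $n$ helper bits, and do not use the round index.*

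*Proof Sketch:* The key is split into shares recursively, and every share has many independent sharings, one of which is read. For (a), a trace is less informative than a random probe that reveals a set of cells with a probability governed by the *square* of the probability that the set is read. For (b), the encoder stores its replies to all possible decoder messages, and the decoder measures only the reply that it needs. The complete proof is in Section VI.

**Remark 1.** Let $X$ be a uniform bit, and let $\tilde X,Y,Z$ be outputs of independent binary symmetric channels with crossover probabilities in $(0,1/2)$. Let an idle cell emit a special symbol. Interactive key agreement is then possible [3], [20], so (b) applies however small the eavesdropper's crossover probability is. If it is at most the decoder's, she can simulate every non-adaptive decoder, so $K_1^{\rm na}(C)=0$. Adaptivity is therefore necessary in (b).

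## IV. Outer Bounds

**Theorem 2 (Outer Bounds).** *There is a constant $c$ such that every $(n,k,m,\delta)$ code with $\delta\le1/2$ and $k\ge8$ has expected cost at least $k/c$ in each round and satisfies*

*(a) $n\ge k\sqrt m/c$ if the channel is separating;*

*(b) $n\ge km/c$ if the channel is overtly separating.*

*Proof Sketch:* A cell contributes to the key only if it is measured in this round and its state is not evident from the other rounds. The eavesdropper does not know how often an adaptive decoder measures a cell, so we use an estimate that compares her statistic with the cones $\mathcal C_x$. The complete proof is in Section VII.

Padding the codes of Theorem 1 with idle cells gives the main result.

**Corollary 1.** *Uniformly in $m\geq2$ and $C>0$, a concealing and separating channel has*

$$K_m(C)=\Theta\big(\min\{C,\,1/\sqrt m\}\big).$$

*An overtly separating channel has*

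$$K_m(C)=\Theta\big(\min\{C,\,1/m\}\big)$$

*if interactive key agreement is possible, and $K_m(C)=0$ otherwise.*

**Remark 2.** Suppose the channel is separating and the actions are a function of $W$, as in [6], [7]. The eavesdropper then estimates the state of each measured cell with an error probability exponentially small in $m$. By Lemma 5 below, the key rate is exponentially small as well.

Suppose also that, for each action, the rows of $P_{Y|X}$ have the same support. Her confusion matrix $\Pi$ tends to the identity, so $\Pi^{-1}P_{Y|X}$ is a stochastic matrix for large $m$. She can then simulate the decoder, and the key rate is zero.

**Remark 3.** The proof of Theorem 1(a) applies to any trace alphabet if $\chi^2(P_{Z|X=x,A=1}\|Q)<\infty$ for all $x$. Theorem 2(a) applies if some finite quantization of $Z$ is separating.

## V. Weak Traces and an Example

A single side-channel trace is often very noisy, and in this regime the constants can be found. Let $\mathcal A=\{0,1\}$ and $\Gamma(a)=a$. Fix $P_{X\tilde X}$, the channel $P_{Y|X}$ of action 1, a function $\mu:\mathcal X\to\mathbb R$, and $s>0$. Let

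$$Z=A\sqrt{s/m}\,\mu(X)+N\tag{4}$$

where $N$ is an independent standard Gaussian variable. The parameter $s$ measures the signal-to-noise ratio (SNR) accumulated over all rounds.

**Theorem 3 (Capacity for Weak Traces).** *For the traces in (4), $\lim_{m\to\infty}K_m^{\rm na}(C)$ equals*

$$\Psi(s,C)=\sup\sum_uP_U(u)\,p_u\big[I(V;Y|U=u)-I(V;G|U=u)\big].\tag{5}$$

*The supremum is over finite $(U,V)$ with $(U,V)-\tilde X-X-Y$ and numbers $p_u\in[0,1]$ with $\mathbb E[p_U]\le C$. Here $Y$ is the output of action 1 and $G=\sqrt s\,p_U\,\mu(X)+N$.*

Fixed actions correspond to $p_u\in\{0,1\}$. Reading a cell with probability $p$ multiplies its contribution to the key by $p$, but multiplies the eavesdropper's SNR by $p^2$.

As an example, let $X=\tilde X=Y$ be uniform on $\{-1,1\}$ and let $\mu(x)=x$. Define $\mathsf e(\lambda)=H(X|\lambda X+N)$ and $\Lambda=\max_{\lambda>0}\lambda\,\mathsf e(\lambda)$, and let $\lambda_*$ be a maximizer.

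**Proposition 1.** *In this example, for $s\ge\lambda_*^2$,*
$$\lim_{m\to\infty}K_m(1)=\lim_{m\to\infty}K_m^{\rm na}(1)=\Lambda/\sqrt s.$$

Numerically, $\lambda_*\approx0.88$ and $\Lambda\approx0.52$. Fixed actions achieve only $\mathsf e(\sqrt s)$. At a key rate of $0.01$ bits per cell, they tolerate $s\approx8$, whereas random actions tolerate $s\approx2700$ in this limit. If the SNR per trace is held fixed instead, then Remark 3, with the sign of $Z$ as the quantizer, gives $K_m(1)=\Theta(1/\sqrt m)$.

## VI. Proof of Theorem 1

### A. Marked Cells and Units

By (1), there are symbols $\tilde x_0,\tilde x_1$ of positive probability that induce different laws of $Y$ under action 1. Split a pool of cells into pairs. Call a pair usable if its encoder measurements are $\tilde x_0$ and $\tilde x_1$ in either order. To store a bit $b$, the encoder *marks* in $W$ the cell with measurement $\tilde x_b$ in the next usable pair. Unmarked cells of the pool are never measured.

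The two orders are equally likely, and the bits that we store are independent of the pool. Hence $W$ is independent of the bits and of everything from which they are computed. Given $W$ and the bits, the states of the marked cells are independent with laws $P_{X|\tilde X=\tilde x_b}$.

A pool of $cn'$ cells suffices for $n'$ bits except with probability $2^{-n'}$. In that event nothing is marked, nothing is measured, and an error is declared. The marks take less than one bit per cell. We condition on $W$ from now on.

A *unit* stores a 64-bit value in a constant number of cells. It has a reading procedure whose error probability is at most $2^{-16}$ for every value. Distinct units use distinct cells and independent randomness. The units are specified in Sections VI-D and VI-E.

### B. Trees

We use ramp secret sharing [21] over a field with at least $2\ell$ elements. Draw a polynomial of degree less than $\ell-2t$ uniformly, subject to its values at $\ell-3t$ fixed points being the secret. The shares are its values at $\ell$ other points. Any $t$ shares are independent of the secret, and any $t$ wrong shares can be corrected.

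Fix an integer $D_0\ge2^{128}$, let $k_0=64$, and for $h\ge1$ let

$$t_h=2^{h+3},\quad \ell_h=t_h^2,\quad D_h=D_{h-1}^{\,2^h},\quad k_h=(\ell_h-3t_h)k_{h-1}.$$

Since $\ell_1=2^8$ and $\sum_h3/t_h=3/8$, we have

$$\ell_h\le D_{h-1}^{1/16},\qquad D_{h-1}^{\,t_h}=D_h^8,\qquad 40\le \frac{k_h}{\ell_1\cdots\ell_h}\le64.\tag{6}$$

A *box of level 0* consists of $D_0$ units that store the same value. It is read by reading a uniformly chosen unit.

A *box of level $h$* stores a $k_h$-bit value and has $D_h$ *branches*. Each branch holds an independent sharing of the value with parameters $(\ell_h,t_h)$ over the field of size $2^{k_{h-1}}$. Each share is stored in a box of level $h-1$. The box is read by choosing a branch uniformly, reading its $\ell_h$ boxes independently, and decoding.

Given $M\ge1$, let $J\ge1$ be the least integer with $D_0\cdots D_J\ge M$. A *tree* is a box of level $J$ that keeps only $\lceil M/(D_0\cdots D_{J-1})\rceil$ of its top branches. All of its units are read with the same probability $p$, and $M\le1/p\le D_0M$. By (6), a tree has at most $k_J/p$ units, and a reading visits at most $k_J$ of them. We have $k_J\le2^{J^2+7J+6}$, and $\log M\ge2^{J(J-1)/2}$ if $J\geq2$. Thus

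$$k_J\le c\log^3(2M)\tag{7}$$

for an absolute constant $c$.

Let $e_h$ be the largest error probability in reading a box of level $h$. Then $e_0\le\ell_1^{-2}$ and, by induction, $e_h\le(\ell_he_{h-1})^{t_h}\le\ell_h^{-t_h}\le\ell_{h+1}^{-2}$. A tree is therefore misread with probability at most $2^{-16}$.

A *witness* of a level-0 box is a set that consists of one of its units. A witness of a level-$h$ box is a union of witnesses of $t_h$ distinct boxes in one branch.

**Lemma 1.** *If a set of units contains no witness of the tree, then the joint law of their values does not depend on the value of the tree. Moreover, the sum over all witnesses $F$ of the tree satisfies*

$$\sum_FD_0^{-5|F|/4}\le2^{-32}.\tag{8}$$

*Proof:* Use induction on the level. In each branch, the set contains witnesses of fewer than $t_h$ boxes, and the shares in those boxes are independent of the value. For every other box, the values in the set have a law that does not depend on its share. Boxes are independent given their shares, and branches are independent given the value. This proves the first claim.

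Let $f_h$ be the sum in (8) for a box of level $h$. Then $f_0=D_0^{-1/4}$. If $f_{h-1}\le D_{h-1}^{-1/4}$, then (6) gives

$$f_h\le D_h(\ell_hf_{h-1})^{t_h}\le D_hD_{h-1}^{-3t_h/16}=D_h^{-1/2}.$$

Hence $f_J\le D_0^{-1/4}\le2^{-32}$. ∎

Let $p_B$ be the probability that a reading of the tree visits all units in the set $B$. For weights $w_u\ge0$ on the units, let $w^B=\prod_{u\in B}w_u$.

**Lemma 2.** *Let $\gamma\in\{1,2\}$. Suppose that the weights in each level-0 box sum to at most $D_0^{\gamma-1/4}$. If $\gamma=1$, suppose also that they vanish outside one witness of the tree. Then, for every unit $u$,*

$$\sum_{B\ne\emptyset}p_B^\gamma w^B\le\frac12,\qquad\sum_{B\ni u}p_B^\gamma w^B\le2w_up^\gamma.\tag{9}$$

*Proof:* For a box $b$, let $\phi(b)$ be the first sum computed for a reading of $b$. We show that $\phi(b)\le D_h^{-1/4}$ at each level $h<J$. At level 0 this is the assumption.

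Consider a box of level $h\geq1$ with $D$ branches. A set that meets two branches is never visited entirely, so

$$\phi(b)=D^{-\gamma}\sum_{\text{branches}}\Big(\prod_{b'}(1+\phi(b'))-1\Big)\overset{(a)}{\le}\frac{e^{\eta_h}-1}{D}\le\frac1{2D}.$$

Here $b'$ runs over the boxes of the branch, and $\eta_h=\ell_hD_{h-1}^{-1/4}\le D_{h-1}^{-3/16}\le2^{-24h}$. Step $(a)$ follows because $D$ branches contribute if $\gamma=2$, and at most one contributes if $\gamma=1$. This completes the induction, and $h=J$ gives the first bound.

The second sum equals $w_up^\gamma\prod(1+\phi(b'))$. The product runs over the boxes that do not contain $u$ but are listed in the same branch as a box that does. It is at most $\exp(\sum_h\eta_h)\le2$. ∎

**Lemma 3.** *Let $T_1,\dots,T_m$ be i.i.d. random subsets of a finite set $F$, and let $\theta\in(0,1]$ satisfy*

$$m\,\mathbb E\big[\mathbf 1\{u\in T_1\}\,\theta^{-|T_1|}\big]\le1\quad\text{for all }u\in F.\tag{10}$$

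*For any integers $d_u\geq0$, the probability that every $u$ lies in at least $d_u$ of the sets is at most $\theta^{|d|}$, where $|d|=\sum_ud_u$.*

*Proof:* Use induction on $|d|$, for any number of sets up to $m$. The case $|d|=0$ is trivial. Otherwise choose $u$ with $d_u>0$. Some $T_j$ must contain $u$, and the other sets must then meet the demands $(d_v-\mathbf 1\{v\in T_j\})^+$. Their total is less than $|d|$ and at least $|d|-|T_j|$. The union bound over $j$ gives at most $m\,\mathbb E[\mathbf 1\{u\in T_1\}\theta^{|d|-|T_1|}]\le\theta^{|d|}$. ∎

### C. The Code

Let $L=16\lceil k/k_J\rceil$, and let $\mathbb F$ be the field of size $2^{k_J}\geq 2^{64}$. Pad the key with random bits to $L/16$ symbols of $\mathbb F$, and append $3L/16$ uniform symbols. Multiply this vector by an $L\times L/4$ matrix with the following properties.

1. Any $L/8$ rows, restricted to the last $3L/16$ columns, are linearly independent.
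2. Every nonzero input gives an output with fewer than $5L/16$ zeros.

A uniformly random matrix violates each property with probability at most $2^L|\mathbb F|^{-L/16}\le2^{-3L}$, so such a matrix exists. Store the $L$ output symbols in $L$ trees.

In each round, the decoder reads each tree independently with probability $1/2$ and chooses the codeword with the most agreements. By Property 2, it succeeds if at least $7L/16$ trees are read and at most $L/16$ are misread. Hoeffding's inequality bounds the failure probability of a round by $2e^{-L/200}$.

Now consider an eavesdropper who learns the values of a random set of *exposed* units. Suppose this set is independent of the stored values, its parts in different trees are independent, and every witness $F$ of a tree satisfies

$$\Pr[\text{all units in }F\text{ are exposed}]\le D_0^{-5|F|/4}.\tag{11}$$

By (8), the probability that at least $L/8$ trees have an exposed witness is at most $2^L2^{-32L/8}=2^{-3L}$. Outside this event, Lemma 1 and Property 1 show that her view is independent of $S$. Her information about $S$ is thus at most $k2^{-3L}\le k_J2^{-2L}$.

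Below, $D_0$ is a constant and $M\le cm$. By (7), the assumption $k\ge c\log^4(m/\delta)$ makes $L$ at least any desired constant times $\log(m/\delta)$. Then (2) holds, and the leakage just computed is at most $\delta$. The code has at most $Lk_J/p\le ckM$ units and reads at most $Lk_J\le32k$ of them per round.

It remains to reduce the actual eavesdropper to one who satisfies (11), with $M=c\sqrt m$ in part (a) and $M=cm$ in part (b).

### D. Proof of Part (a)

A unit repeats each of its bits in enough marked cells, and it is read by applying action 1 to all of them. Let $\sigma_u$ be the vector of states of unit $u$. Let $1+g_{\sigma_u}$ be the density of its trace when it is read, relative to its idle law. Under the idle law, $g_{\sigma_u}$ has mean zero and second moment at most a constant $\kappa\geq1$. Choose $D_0\ge4\kappa^2$.

Define a *probing channel* whose input is the vector $\sigma$ of all states in a tree. It draws a set $T$ of units with

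$$\Pr[T=B]=p_B^2\,\kappa^{|B|}\quad\text{for }B\neq\emptyset$$

and outputs $(T,\sigma_T)$. The remaining probability goes to $T=\emptyset$. This is well defined by Lemma 2 with $\gamma=2$ and $w_u=\kappa$.

**Lemma 4.** *The probing channel is less noisy than the channel from $\sigma$ to the trace of the tree in one round.*

*Proof:* By [15, Theorem 1], one channel is less noisy than another if and only if its output $\chi^2$-divergence is at least as large for every pair of input laws $\pi,\pi'$.

Let $R$ be the set of units visited by a reading. Relative to the all-idle law, the trace has density

$$\frac12+\frac12\,\mathbb E\prod_{u\in R}(1+g_{\sigma_u})=1+\frac12\sum_{B\ne\emptyset}p_B\,g_{\sigma_B},\qquad g_{\sigma_B}=\prod_{u\in B}g_{\sigma_u}.$$

This density is at least $1/2$. Take norms in $L^2$ of the all-idle law. The $\chi^2$-divergence between the two trace laws is then at most

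$$\begin{aligned}&\Big\|\sum_{B\ne\emptyset}p_B\sum_{\sigma_B}(\pi_B-\pi'_B)(\sigma_B)\,g_{\sigma_B}\Big\|^2\\&\quad\overset{(a)}{=}\sum_{B\ne\emptyset}p_B^2\,\Big\|\sum_{\sigma_B}(\pi_B-\pi'_B)(\sigma_B)\,g_{\sigma_B}\Big\|^2\\&\quad\overset{(b)}{\le}\sum_{B\ne\emptyset}p_B^2\,\kappa^{|B|}\,\|\pi_B-\pi'_B\|_1^2\\&\quad\overset{(c)}{\le}\sum_{B\ne\emptyset}p_B^2\,\kappa^{|B|}\,\chi^2(\pi_B\|\pi'_B)\end{aligned}$$

where $(a)$ follows because products of independent mean-zero factors over different sets are orthogonal, $(b)$ follows from the triangle inequality, and $(c)$ follows from the Cauchy–Schwarz inequality. The last line is the output divergence of the probing channel. ∎

Given the states, the $mL$ tree traces are independent. We can therefore replace them by probes one at a time without decreasing the information about $S$. The resulting eavesdropper learns the states of the probed units, and these can be simulated from their values. Call these units exposed.

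Fix a witness $F$ and let $\theta=D_0^{-5/4}$. Set $w_u=\kappa/\theta$ on $F$ and $w_u=\kappa$ elsewhere. Since $F$ has at most one unit in each level-0 box, the weights in such a box sum to at most $2\kappa D_0^{5/4}\le D_0^{7/4}$. For $u\in F$, Lemma 2 gives

$$\mathbb E\big[\mathbf 1\{u\in T\}\theta^{-|T\cap F|}\big]=\sum_{B\ni u}p_B^2w^B\le2\kappa p^2/\theta.$$

With $M=\sqrt{2\kappa m/\theta}$, the sets $T\cap F$ of the $m$ rounds satisfy (10). Lemma 3 with $d_u=1$ gives (11), which proves part (a).

### E. Proof of Part (b)

If $K_m(C)>0$, then the first key bit of a good code satisfies Definition 3 by Pinsker's inequality. This proves the second assertion.

Suppose that interactive key agreement is possible. We first construct, for any $\epsilon>0$, a unit whose trace in *one* reading has a law $P_v$ with

$$P_v\ge(1-\epsilon)P_*\quad\text{for every stored value }v\tag{12}$$

where the probability law $P_*$ does not depend on $v$.

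Run the protocol of Definition 3 on 64 disjoint groups of cells outside the pool. Let the encoder finally send $v$ padded with the 64 key bits. For any $\epsilon'>0$, we obtain a protocol that delivers every $v$ with error probability at most $\epsilon'$, and whose messages and trace are within total variation $\epsilon'$ of a law that does not depend on $v$.

At enrollment, the encoder fixes its private randomness. Its next message is then a known function $r(f)$ of the sequence $f$ of decoder messages so far. For each of the finitely many $f$, it stores $r(f)$ in separate marked cells with a repetition code. The decoder runs its side of the protocol. Instead of sending a message and waiting for the reply, it reads the cells that store $r(f)$. All other replies remain idle. Choose the repetition codes so that some reply is misread with probability at most $\epsilon'$.

Compare this with an ideal reading in which the decoder measures the reply cells but is handed the correct replies. The two readings coincide except with probability $\epsilon'$. The ideal trace can be simulated from the messages and trace of the protocol, since the only marked cells that are measured store actual messages. Hence the unit has error probability at most $2\epsilon'$, and every $P_v$ is within total variation $2\epsilon'$ of one common law. It follows that $\sum_z\min_vP_v(z)\ge1-2^{65}\epsilon'$. This gives (12) for small $\epsilon'$.

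Now let $D_0=2^{128}$ and $\epsilon=\theta=D_0^{-3/4}$. Flag each unit independently with probability $\epsilon$. By (12), we may generate the trace of a unit that is read exactly once from $P_*$ if it is unflagged, and from a law that depends on its value if it is flagged. Call a unit exposed if it is read at least twice, or if it is flagged and read once. Give the eavesdropper the flags and the sets of units read in all rounds. These are independent of the stored values, and the rest of her view can be simulated from the values of the exposed units.

Fix a witness $F$, and let $T_j$ be the set of its units read in round $j$. Apply Lemma 2 with $\gamma=1$, $w_u=1/\theta$ on $F$, and $w_u=0$ elsewhere. For $u\in F$ we obtain

$$\mathbb E\big[\mathbf 1\{u\in T_j\}\theta^{-|T_j|}\big]\le\sum_{B\ni u}p_Bw^B\le2p/\theta.$$

Thus (10) holds with $M=2m/\theta$. Apply Lemma 3 with $d_u=1$ for flagged units and $d_u=2$ for the others, and average over the flags. This gives

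$$\Pr[\text{all units in }F\text{ are exposed}]\le(\epsilon\theta+\theta^2)^{|F|}=(2D_0^{-3/2})^{|F|}$$

which implies (11). ∎

## VII. Proof of Theorem 2

**Lemma 5.** *Fix a round $j$ of an $(n,k,m,\delta)$ code with $\delta\le1$, and let $E$ denote the traces of the other rounds. For any conditional distributions $q_i(x|E)$,*

$$(1-\delta)k\le2+\sum_{i=1}^n\mathbb E\Big[\mathbf 1\{A_{ji}\ne0\}\log\frac1{q_i(X_i|E)}\Big].\tag{13}$$

*Proof:* Let $\Omega$ be the decoder's randomness in round $j$. Let $Y_{(1)},\dots,Y_{(n)}$ be its outcomes in the order of measurement, padded with constants. Define $\mathcal G_r=(W,E,\Omega,Y_{(1)},\dots,Y_{(r-1)})$. We have

$$k\overset{(a)}{\le}H(S|W,E,\Omega)+\delta\overset{(b)}{\le}\sum_{r=1}^nI(S;Y_{(r)}|\mathcal G_r)+\delta+1+\delta k$$

where $(a)$ follows from (3) and the independence of $\Omega$, and $(b)$ follows from Fano's inequality.

The variable $\mathcal G_r$ determines whether an $r$-th measurement is made, its cell $i_r$, and its action. Given $\mathcal G_r$, we have the Markov chain $S-X_{i_r}-Y_{(r)}$. The $r$-th term is therefore zero if no measurement is made, and at most the conditional entropy of $X_{i_r}$ otherwise. This entropy is at most the cross-entropy with $q_{i_r}(\cdot|E)$. Summing over $r$ gives (13). ∎

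Uniform $q_i$ in (13) give the cost bound.

For part (a), let $\tau=m$ and use all coordinates of $\mathbb R^{\mathcal Z}$. For part (b), let $\tau=1$ and restrict all vectors to $\{z:Q(z)=0\}$. The sets $\mathcal D_x$ are compact and the finitely generated cones $\mathcal C_{x'}$ are closed, so

$$c_0=\min_{x\ne x'}\operatorname{dist}(\mathcal D_x,\mathcal C_{x'})>0.$$

Fix $i$ and $j$. With $\mathbf 1_z$ the indicator vector of $z$, define

$$\xi=\sum_{j'\ne j}(\mathbf 1_{Z_{j'i}}-Q),\qquad q_i(x|E)\propto\frac1{\tau+\operatorname{dist}(\xi,\mathcal C_x)^2}.$$

Condition on $(W,X^n)$, so that the rounds are independent. Let $p_{ji}=\Pr[A_{ji}\ne0|W,X^n]$ and $\lambda=\sum_{j'\ne j}p_{j'i}$. The action on a cell is chosen before its output is drawn, so the mean $\bar\xi$ of $\xi$ lies in $\lambda\mathcal D_{X_i}$, even for an adaptive decoder. With $\nu=\|\xi-\bar\xi\|$, we obtain

$$\operatorname{dist}(\xi,\mathcal C_{X_i})\le\nu,\qquad\operatorname{dist}(\xi,\mathcal C_x)\ge c_0\lambda-\nu\quad\text{for }x\ne X_i.$$

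Using $\ln(1+y)\le y$, we have

$$\ln\frac1{q_i(X_i|E)}\le|\mathcal X|\,\rho,\qquad\rho=\frac{\tau+\nu^2}{\tau+((c_0\lambda-\nu)^+)^2}.$$

Always $\rho\le(\tau+\nu^2)/\tau$. For $\lambda>0$, separating the cases $\nu\le c_0\lambda/2$ and $\nu>c_0\lambda/2$ also gives

$$\rho\le\frac{4(\tau+\nu^2)}{(c_0\lambda)^2}+\frac{\tau+\nu^2}{\tau}\Big(\frac{2\nu}{c_0\lambda}\Big)^4.$$

Each coordinate of $\xi-\bar\xi$ is a sum of independent centered Bernoulli variables. Its variance is at most $v$, where $v=m$ in part (a) and $v=1+\lambda$ in part (b). Since $v\geq1$, expanding the moments gives $\mathbb E[\nu^{2r}]\le cv^r$ for $r=1,2,3$. As $\tau\le v$, it follows that

$$\mathbb E[\rho]\le c\min\Big\{\frac v\tau,\ \frac v{\lambda^2}+\frac{v^3}{\tau\lambda^4}\Big\}\le\frac{c\sqrt\tau}{1+\lambda}.$$

The last step uses the first term of the minimum if $\lambda\le\sqrt\tau$ and the second otherwise.

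Given $(W,X^n)$, the action $A_{ji}$ is independent of $E$. Moreover, $1+\lambda\ge\sum_{j'}p_{j'i}$. Averaging (13) over $j$, with $0/0=0$, gives

$$(1-\delta)k\le2+\frac{c\sqrt\tau}{m}\sum_{i=1}^n\mathbb E\Big[\frac{\sum_jp_{ji}}{\sum_{j'}p_{j'i}}\Big]\le2+\frac{c\,n\sqrt\tau}{m}.$$

Since $(1-\delta)k-2\ge k/4$, both parts follow. ∎

## VIII. Proofs for Weak Traces

### A. Achievability of Theorem 3

We use the wiretap coding theorem in the following form [22]. For a memoryless channel with a finite input $B$ and arbitrary outputs $(Y,Z)$, every rate below $I(B;Y)-I(B;Z)$ is achievable with vanishing error probability and vanishing unnormalized leakage.

The encoder draws $(U_i,V_i)$ from $\tilde X_i$ and publishes $U^n$. The cells with $U_i=u$ form an i.i.d. source, there are $n(P_U(u)-o(1))$ of them with high probability, and keys from different classes can be concatenated. It thus suffices to treat one class with $I(V;Y)>I(V;G)$. By continuity, we may lower $p_u$ to a positive rational $p=a/b$.

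View $\mathcal V$ as a cyclic group. Publishing $B+V$ creates a wiretap channel from $B$ to $(B+V,Y)$ and $(B+V,G)$. For uniform $B$, its rate is $I(V;Y)-I(V;G)$. Fix a smaller rate $r>0$ and a wiretap code of large length $\ell$ with $\lfloor\ell r\rfloor$ message bits and with error probability and leakage at most $\epsilon$.

A *group* consists of $b$ blocks of $\ell$ cells. It stores a uniform string $S'$ of $a\lfloor\ell r\rfloor$ bits. The string is encoded with a $[b,a]$ Reed–Solomon code, and each symbol is stored in one block with the wiretap code. In each round, the decoder reads $a$ blocks chosen uniformly. It recovers $S'$ except with probability $a\epsilon$, and it reads each cell with probability $p$. Each symbol is uniform, and the blocks are independent given $S'$. Hence the helper data and $G^{b\ell}$ reveal at most $b\epsilon$ bits about $S'$.

We now compare the actual traces with $G^{b\ell}$. Fix the states of the group. Let $\mathbf v$ be the random vector with entries $A_i\mu(x_i)$, let $\bar{\mathbf v}$ be its mean, and let $\mathbf v'$ be an independent copy. The $\chi^2$-divergence of one trace from $\mathcal N(\sqrt{s/m}\,\bar{\mathbf v},I)$ is

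$$\mathbb E\exp\Big(\frac sm\langle\mathbf v-\bar{\mathbf v},\mathbf v'-\bar{\mathbf v}\rangle\Big)-1=O(m^{-2})$$

because the linear term has mean zero. The relative entropy of all $m$ traces from $m$ such Gaussian vectors is therefore $O(1/m)$. For the Gaussian vectors, the sum divided by $\sqrt m$ is a sufficient statistic with the law of $G^{b\ell}$. By Pinsker's inequality, and since $S'$ has a fixed finite alphabet, the actual leakage about $S'$ is at most $b\epsilon+o(1)$ as $m\to\infty$.

For fixed $m$, apply the wiretap coding theorem again with groups as channel uses, and take a union bound over the rounds. The key rate per cell is at least

$$\frac{(1-a\epsilon)\,a\lfloor\ell r\rfloor-1-b\epsilon-o(1)}{b\ell}.$$

Let $m\to\infty$, and then let $\ell\to\infty$ with $\epsilon\to0$. The rate tends to $pr$, as required.

### B. Converse of Theorem 3

Let $R$ be a fresh sample of the set of cells read in a uniformly chosen round, and let $p_i=\Pr[i\in R|W]$. Given $W$, the number of readings of cell $i$ has mean $mp_i$ and variance at most $m$. Thus

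$$\xi_i=\frac1{\sqrt m}\sum_jZ_{ji}=\sqrt s\,p_i\mu(X_i)+N_i+\Delta_i,\qquad\mathbb E[\Delta_i^2]\le\frac{s\|\mu\|_\infty^2}{m}$$

with i.i.d. standard Gaussian $N_i$.

Fix $\eta>0$ and let $O_i=\Delta_i+\eta N_i'$, with fresh standard Gaussian $N_i'$. Define $G_i=(\xi_i-O_i)/\sqrt{1+\eta^2}$ and $p_i'=p_i/\sqrt{1+\eta^2}$. Then $G_i$ equals $\sqrt s\,p_i'\mu(X_i)$ plus i.i.d. standard Gaussian noise that is independent of $(S,W,\tilde X^n,X^n)$. We have

$$I(S;W,G^n)\le I(S;W,\xi^n)+I(S;O^n|W,\xi^n)\overset{(a)}{\le}\delta+n\epsilon_m\tag{14}$$

where $\epsilon_m=\frac12\log\big(1+s\|\mu\|_\infty^2/(m\eta^2)\big)$. Step $(a)$ follows from (3) and the capacity of the Gaussian channel from $\Delta^n$ to $O^n$.

Let $Y^n$ be fresh outputs of action 1. The decoder is non-adaptive, so $R$ is independent of $(S,Y^n,G^n)$ given $W$. Fano's inequality and (14) give

$$(1-\delta)k\le I(S;Y_R|W,R)-I(S;G_R|W,R)+2+n\epsilon_m.\tag{15}$$

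For fixed $(W,R)$, the difference telescopes to $\sum_{i\in R}[I(S;Y_i|T_i)-I(S;G_i|T_i)]$, where $T_i=(Y_{R\cap[1,i)},G_{R\cap(i,n]})$.

Draw $R_i$ from the law of $R$ given $W$ and $i\in R$, with an arbitrary choice if $p_i=0$. Let $U_i=(W,R_i,T_i)$, where $T_i$ is formed with $R_i$, and let $V=S$. Since $R_i$ is generated from $W$, the pair $(X_i,\tilde X_i)$ keeps its law, and $(U_i,V)-\tilde X_i-X_i-Y_i$ is a Markov chain. The difference in (15) equals

$$\sqrt{1+\eta^2}\,\sum_{i=1}^n\int p_i'(u)\big[I(V;Y_i|U_i=u)-I(V;G_i|U_i=u)\big]\,dP_{U_i}(u).$$

Include a uniform index $i$ in $U$. The average of $\mathbb E[p_i']$ is at most $C$. By Carathéodory's theorem, a finite $U$ preserves $P_{\tilde X}$, the cost, and the objective. Hence

$$K_m^{\rm na}(C)\le\sqrt{1+\eta^2}\,\Psi(s,C)+\epsilon_m.$$

Let $m\to\infty$ and then $\eta\to0$. ∎

### C. Proof of Proposition 1

The choice of a constant $U$, $V=X$, and $p=\lambda_*/\sqrt s$ in (5) achieves $\Lambda/\sqrt s$.

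For the converse, apply Lemma 5, whose proof does not need a finite trace alphabet, with

$$q_i(x|E)=\frac1{1+e^{-2\lambda_*x\xi_i}},\qquad\xi_i=\frac1{\sqrt{m-1}}\sum_{j'\ne j}Z_{j'i}.$$

Let $\bar p_i=\frac1m\sum_jp_{ji}$. Given $(W,X^n)$, we have $X_i\xi_i=\sqrt s\,\bar p_i+N+\Delta$, where $N$ is standard Gaussian and $\mathbb E|\Delta|=O(m^{-1/2})$ uniformly. The loss $\log(1/q_i)$ is Lipschitz in $\xi_i$. Averaging (13) over $j$ therefore gives

$$(1-\delta)k\le2+\sum_i\mathbb E\big[\bar p_i\,\psi(\sqrt s\,\bar p_i)\big]+n\,O(m^{-1/2})$$

where $\psi(\lambda)=\mathbb E\log(1+e^{-2\lambda_*(\lambda+N)})$. It remains to show that $\lambda\psi(\lambda)\le\Lambda$.

Since $\psi$ is a cross-entropy, we have $\psi\ge\mathsf e$, with equality at $\lambda_*$. Thus $\lambda\psi(\lambda)$ and $\lambda\mathsf e(\lambda)$ have the same value and derivative at $\lambda_*$, namely $\Lambda$ and $0$. The function $\ln(1+e^y)$ is the integral of the log-concave logistic function, so it is log-concave. Convolution with a Gaussian density preserves log-concavity [23]. Hence $\lambda\psi(\lambda)$ is log-concave, and its stationary point $\lambda_*$ is a global maximum. ∎

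## IX. Conclusion

We determined the order of the key capacity under repeated authentication for two classes of channels with a non-leaking idle action. Concealing and separating channels obey a square-root law. Overtly separating channels obey a linear law whenever interactive key agreement is possible. Actions fixed by the helper data give exponentially small rates in both classes. For weak Gaussian traces and non-adaptive on-off actions, we found the limiting capacity exactly.

The constants in Theorem 1 are very large, and the exact leading constant for a fixed channel remains open. We did not optimize the storage or the privacy leakage, both of which are $O(n)$ for the codes of Theorem 1. Channels outside the two classes, and eavesdroppers with side information about idle cells, are left for future work.

## References

[1] D. Merli, D. Schuster, F. Stumpf, and G. Sigl, "Side-channel analysis of PUFs and fuzzy extractors," in *TRUST*, 2011.

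[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography – Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[4] T. Ignatenko and F. M. J. Willems, "Biometric systems: Privacy and secrecy aspects," *IEEE Trans. Inf. Forensics Security*, vol. 4, no. 4, 2009.

[5] L. Lai, S.-W. Ho, and H. V. Poor, "Privacy-security trade-offs in biometric security systems – Part I: Single use case," *IEEE Trans. Inf. Forensics Security*, vol. 6, no. 1, 2011.

[6] O. Günlü, K. Kittichokechai, R. F. Schaefer, and G. Caire, "Controllable identifier measurements for private authentication with secret keys," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 8, 2018.

[7] O. Günlü, R. F. Schaefer, and H. V. Poor, "Biometric and physical identifiers with correlated noise for controllable private authentication," arXiv preprint, Jan. 2020.

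[8] S. Goldwasser and G. N. Rothblum, "How to compute in the presence of leakage," in *FOCS*, 2012.

[9] E. Prouff and M. Rivain, "Masking against side-channel attacks: A formal security proof," in *EUROCRYPT*, 2013.

[10] C. Clavier, J.-S. Coron, and N. Dabbous, "Differential power analysis in the presence of hardware countermeasures," in *CHES*, 2000.

[11] N. Veyrat-Charvillon, M. Medwed, S. Kerckhof, and F.-X. Standaert, "Shuffling against side-channel attacks: A comprehensive study with cautionary note," in *ASIACRYPT*, 2012.

[12] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[13] A. Duc, S. Dziembowski, and S. Faust, "Unifying leakage models: From probing attacks to noisy leakage," in *EUROCRYPT*, 2014.

[14] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

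[15] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018, arXiv:1609.06877.

[16] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.

[17] P. Aliferis, D. Gottesman, and J. Preskill, "Quantum accuracy threshold for concatenated distance-3 codes," *Quantum Inf. Comput.*, vol. 6, 2006.

[18] M.-D. Yu and S. Devadas, "Secure and robust error correction for physical unclonable functions," *IEEE Design Test Comput.*, vol. 27, no. 1, 2010.

[19] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "One-time programs," in *CRYPTO*, 2008.

[20] U. M. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[21] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *CRYPTO*, 1984.

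[22] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[23] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
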